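Claude

*Autonomous unpublished manuscript*

*Research article*

# Finite termination and superlinear convergence of the modified RMIL algorithm at corner solutions with nearly scalar Jacobian

**Abstract:** This paper asks when the modified RMIL conjugate gradient algorithm of Xia and Wang reaches the solution of a constrained monotone equation exactly, and how it behaves otherwise. We assume that the Jacobian at the solution $x_*$ is $aI$ with $a>0$, and that no trial step of the line search equals $1/a$. Let $\tau/a$ be the largest trial step below $1/a$, let $\gamma$ be the relaxation factor, let $\mu$ be the constant in the conjugate parameter, and put $c=\gamma\tau^2/((1-\tau)(\mu+1))$. For $\gamma\tau>1$ and $c\le1$, we prove the following. (1) If the tangent cone of the feasible set at $x_*$ is acute, every run terminates. (2) If it is right-angled, every run terminates or converges Q-superlinearly. (3) For separable equations solved at the vertex of the non-negative orthant, every infinite run satisfies $\|x_k-x_*\|^{2/k^2}\to c$. There, the parameter conditions are also necessary for Q-superlinear convergence, provided $\gamma\tau\neq1$. (4) On every obtuse cone, some runs converge only linearly if $\mu$ is large. Statement (1) remains true under small perturbations of the Jacobian.

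**Keywords:** monotone equations; conjugate gradient method; over-relaxation; finite termination; superlinear convergence

## 1. Introduction

### 1.1. Background

Let $C\subseteq\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. We consider the problem

$$F(x)=0,\qquad x\in C. \tag{1.1}$$

Many large scale methods for (1.1) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2]. Their theory concerns global convergence and linear rates. For example, Jin et al. [3] reviewed a general framework and derived linear-type estimates under Lipschitz continuity and an error bound. Hamiss et al. [4] recently proved global convergence of a spectral method without Lipschitz continuity. The superlinear rate in [2] relies on Newton directions.

Xia and Wang [1] proposed a method of this kind, the MRMIL algorithm, and proved its global convergence. Their tables show a pattern that this theory does not explain. In their Problems 1, 2 and 5, the solution is the vertex of $\mathbb R^n_+$, and 117 of the 120 MRMIL runs end within ten iterations with the residual printed as 0.00e+00. In their other five problems, no MRMIL run ends this way. This suggests a question: *must the algorithm hit a corner solution exactly, and how fast does it converge if it does not?*

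The two standard explanations of finite termination do not apply. The first is weak sharpness of variational inequalities [5, 6]. For a unique solution $x_*$, it requires $-F(x_*)$ to be interior to the normal cone, whereas here $F(x_*)=0$. The second is over-relaxation for feasibility problems, which goes back to Motzkin and Schoenberg [7] and Goffin [8]; see Kolobov et al. [9] for recent results. These results need an interior-point condition, whereas our equation has a single zero.

We do borrow an idea from [7, 8]: an overshooting step can land in a sufficiently wide cone. Here that cone is the normal cone at $x_*$. The difficulty lies in the conjugate term, which can be of the same order as the error and carries information from all earlier iterations.

### 1.2. Conjugate parameter and main results

With $F_k=F(x_k)$, the search direction is

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}. \tag{1.2}$$

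Dai [11] truncated the RMIL parameter of Rivaie et al. [10] to

$$\beta_k^{\rm RMIL+}=\begin{cases}F_k^T(F_k-F_{k-1})/\|d_{k-1}\|^2,&0\le F_k^TF_{k-1}\le\|F_k\|^2,\\0,&\text{otherwise}.\end{cases} \tag{1.3}$$

The MRMIL algorithm instead uses

$$\beta_k=\frac{\min\{|F_k^T(F_k-F_{k-1})|,\|F_k\|^2\}}{\mu(\|F_k\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2},\qquad \mu>1, \tag{1.4}$$

together with trial steps $\xi\rho^m$, $m=0,1,\dots$, and a relaxation factor $\gamma$.

We study solutions near which $F(x)$ is close to $a(x-x_*)$ for some $a>0$. This is a real restriction, although six of the eight test problems in [1] have a scalar Jacobian at the solution. Let $\tau$ be the largest number $a\xi\rho^m$ that is less than $1$, and put

$$\kappa=\gamma\tau-1,\qquad \lambda=\frac{\gamma\tau^2}{1-\tau},\qquad c=\frac{\lambda}{\mu+1}. \tag{1.5}$$

The relevant parameter range is

$$\kappa>0,\qquad c\le 1. \tag{1.6}$$

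Let $K$ be the tangent cone of $C$ at $x_*$. Let $\omega$ be the largest angle between two non-zero vectors of $K$, a quantity studied by Iusem and Seeger [12]. For example, $\omega\le\pi/3$ at a vertex of a regular simplex. For $n\ge2$, we have $\omega=\pi/2$ at a vertex of a box and at the apex of a self-dual cone.

Suppose that $F'(x_*)=aI$, that no trial step equals $1/a$, and that (1.6) holds. The answer then depends on $\omega$.

- If $\omega<\pi/2$, the algorithm terminates from every starting point (Theorem 1).
- If $\omega=\pi/2$, it terminates or converges Q-superlinearly (Theorem 1). For separable $F$ at the vertex of the orthant, every infinite run satisfies $\|x_k-x_*\|^{2/k^2}\to c$ (Theorem 3). Such runs exist when $c<1$ (Proposition 1).
- If $\omega>\pi/2$, linear convergence occurs for $C=K$, $F(x)=ax$ and large $\mu$ (Proposition 3).

For $c<1$, Theorem 2 also gives an open set of Jacobians for which every run terminates on the orthant itself. Corollary 1 shows that the factor $\mu+1$ produced by (1.4) is essential in the separable case. To our knowledge, these are the first finite termination and superlinear convergence results for a conjugate gradient projection method at such solutions.

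## 2. Search direction estimates and algorithm framework

First, we estimate the conjugate term. Put $p_k=-d_k$ and $e_0=0$. For $k\ge1$, put

$$e_k=\beta_kp_{k-1},\qquad s_k=\frac{\|F_k\|}{\|p_{k-1}\|}. \tag{2.1}$$

Then $p_k=F_k+e_k$. Bounding the numerator of (1.4) by $\|F_k\|^2$ gives

$$0\le\beta_k\le\frac{s_k^2}{\mu+1+\mu s_k^2},\qquad \|e_k\|\le\frac{\phi(s_k)}{\mu+1}\|F_k\|\le\delta\|F_k\|, \tag{2.2}$$

where

$$\phi(s)=\frac{(\mu+1)s}{\mu+1+\mu s^2}\le s,\qquad \delta=\frac1{2\sqrt{\mu(\mu+1)}}<\frac12 .$$

Next, the step $t_k$ is the largest $t\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ that passes the test of Li and Li [13],

$$F(x_k-tp_k)^Tp_k\ge\sigma t\|F(x_k-tp_k)\|\,\|p_k\|^2 . \tag{2.3}$$

Lastly, with $w_k=x_k-t_kp_k$, the new iterate is

$$x_{k+1}=P_C[y_k],\qquad y_k=x_k-\gamma\theta_kF(w_k),\qquad \theta_k=\frac{t_kF(w_k)^Tp_k}{\|F(w_k)\|^2}. \tag{2.4}$$

The projection $P_C$ is non-expansive and satisfies

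$$(y-P_C[y])^T(z-P_C[y])\le0\qquad\text{for all }z\in C. \tag{2.5}$$

The value of $\gamma$ is not specified in [1], so we allow the usual range $(0,2)$. We set the stopping tolerance to zero.

---

**Algorithm 1** (MRMIL with zero tolerance)

1. Choose $x_0\in\mathbb R^n$, $\mu>1$, $\sigma,\xi>0$, $\rho\in(0,1)$ and $\gamma\in(0,2)$. Set $k=0$.
2. If $F_k=0$, stop. Otherwise compute $d_k$ by (1.2) and (1.4).
3. Compute $t_k$ by (2.3). If $F(w_k)=0$, stop.
4. Compute $x_{k+1}$ by (2.4), increase $k$ by one, and return to step 2.

---

A run *terminates* if it stops in step 2 or 3. Otherwise it is *infinite*.

## 3. Convergence analysis

The following assumptions hold throughout this section.

**Assumption S:**

(S1) $F$ is continuous and monotone on $\mathbb R^n$, the closed convex set $C$ has more than one point, and $x_*$ solves (1.1).

(S2) For some $a>0$ and $\eta\in[0,1/2]$,

$$\limsup_{x\to x_*}\frac{\|F(x)-a(x-x_*)\|}{a\|x-x_*\|}\le\eta .$$

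(S3) $a\xi\rho^m\ne1$ for all integers $m\ge0$.

The case $\eta=0$ means that $F'(x_*)=aI$. For $\eta>0$, (S2) requires neither differentiability nor Lipschitz continuity. For an infinite run, we write

$$r_k=\frac{\|x_k-x_*\|}{\|x_{k-1}-x_*\|},$$

so that Q-superlinear convergence means $r_k\to0$.

Replacing $(F,\xi)$ by $(F/a,a\xi)$ leaves the iterates unchanged. **In all proofs and lemmas we therefore take $a=1$ and $x_*=0$**, and we write $R(x)=F(x)-x$.

The letters $M$ and $\eta_0$ denote positive constants that depend only on $\gamma,\mu,\rho$ and $a\xi$. In particular, they do not depend on $n$ or $C$. We increase $M$ and decrease $\eta_0$ finitely many times. The symbol $\mathcal E$ denotes any sequence of scalars, vectors or matrices whose norms have upper limit at most $M\eta$. Thus $\mathcal E=o(1)$ when $\eta=0$.

**Lemma 1.** *The point $x_*$ is the only zero of $F$. Every infinite run converges to $x_*$ and satisfies $r_k\le1$.*

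*Proof.* If $F(z)=0$ with $z\neq0$, monotonicity gives $F(hz)^Tz\le0$ for $0<h<1$. This contradicts (S2) for small $h$.

By [1, Lemma 1 and Theorem 1], under (S1) the line search is finite and every infinite run converges to a solution; see also [3, Section 2]. Finally, $F(w_k)^Tw_k\ge0$ and $\theta_k\geq0$ give

$$\|x_{k+1}\|^2\le\|y_k\|^2\le\|x_k\|^2-\gamma(2-\gamma)\theta_k^2\|F(w_k)\|^2. \qquad\square$$

Along an infinite run, (2.2) shows that all trial points eventually have norm at most $M\|x_k\|$. It also gives $\|p_k\|\ge(1-\delta)\|F_k\|$. Hence, for large $k$ and all $t\in[0,\xi]$,

$$F(x_k-tp_k)=x_k-tp_k+\mathcal E\|x_k\|,\qquad s_k\le Mr_k. \tag{3.1}$$

The next identity is the main tool. It does not require $e_k$ to be small relative to $x_k$, which is why the results hold from every starting point.

**Lemma 2.** *Suppose that $t_k=\tau$ and $F(w_k)\ne0$. Let $\Pi$ be the orthogonal projector onto the line spanned by $F(w_k)$. Then*

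$$y_k=-\kappa x_k+\frac{\gamma\tau}{1-\tau}(\tau I-\Pi)e_k+\frac{\gamma\tau}{1-\tau}(I-\Pi)\big(R(x_k)-R(w_k)\big)-\gamma\tau R(x_k).$$

*If $\kappa>0$, then*

$$\|y_k+\kappa x_k\|\le\lambda\|e_k\|+M\big(\|R(x_k)\|+\|R(w_k)\|\big). \tag{3.2}$$

*Proof.* We have $p_k=x_k+R(x_k)+e_k$ and $F(w_k)=x_k-\tau p_k+R(w_k)$. Therefore

$$(1-\tau)p_k=F(w_k)+e_k+R(x_k)-R(w_k).$$

Applying $I-\Pi$ removes $F(w_k)$, so

$$(I-\Pi)p_k=\frac1{1-\tau}(I-\Pi)\big(e_k+R(x_k)-R(w_k)\big).$$

By (2.4),

$$y_k=x_k-\gamma\tau\Pi p_k=x_k-\gamma\tau\big(x_k+R(x_k)+e_k\big)+\gamma\tau(I-\Pi)p_k .$$

Substitution gives the identity. If $\kappa>0$, then $\tau>1/\gamma>1/2$. The eigenvalues of the symmetric matrix $\tau I-\Pi$ lie in $\{\tau,\tau-1\}$, so its norm is at most $\tau$. This proves (3.2). $\square$

**Lemma 3.** *Let $\omega\le\pi/2$ and $\eta\le\eta_0$. Every infinite run satisfies*

$$x_k^Te_k\ge\mathcal E\|x_k\|^2,\qquad s_k\le(1+\mathcal E)r_k .$$

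*Proof.* Put $q_k=\operatorname{dist}(p_k,K)/\|p_k\|\le1$. For $k\ge1$ we have $x_k\in K$. Since $K$ is a convex cone and $\beta_k\ge0$,

$$\operatorname{dist}(p_k,K)\le\|R(x_k)\|+q_{k-1}\|e_k\| .$$

By (2.2), it follows that $q_k\le\frac{\delta}{1-\delta}q_{k-1}+\mathcal E$. As $\delta<1/2$, taking upper limits gives $q_k=\mathcal E$.

Any two vectors of $K$ have a non-negative inner product. Hence

$$x_k^Te_k\ge-q_{k-1}\|e_k\|\|x_k\|=\mathcal E\|x_k\|^2 .$$

Consequently $\|p_k\|^2=\|x_k+e_k\|^2+\mathcal E\|x_k\|^2\ge(1+\mathcal E)\|x_k\|^2$, which gives the bound on $s_k$. $\square$

**Lemma 4.** *Let $\eta\le\eta_0$. An infinite run has $t_k=\tau$ for all large $k$ in each of the following cases:*

(1) *$\omega\le\pi/2$ and (1.6) holds;*

(2) *$s_k\to0$.*

*Proof.* The right side of (2.3) is non-negative and is $O(\|x_k\|^3)$. By (3.1), the left side equals

$$(1-t)\|x_k\|^2+(1-2t)x_k^Te_k-t\|e_k\|^2+\mathcal E\|x_k\|^2. \tag{3.3}$$

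By (S3), every trial step $t>\tau$ satisfies $t\ge\tau/\rho>1$.

In case (2), expression (3.3) equals $(1-t+\mathcal E)\|x_k\|^2$. Thus the steps above $\tau$ are rejected and $\tau$ is accepted.

In case (1), Lemma 3 bounds (3.3) from above by $(1-t+\mathcal E)\|x_k\|^2$ when $t>1$. These steps are again rejected. For $t=\tau>1/2$, we use $\|e_k\|\le(\delta+\mathcal E)\|x_k\|$ to bound (3.3) from below by

$$\big[(1+\delta)(1-\tau-\tau\delta)+\mathcal E\big]\|x_k\|^2 .$$

Condition (1.6) gives

$$\frac{\tau\delta}{1-\tau}=\frac{c}{\gamma\tau}(\mu+1)\delta<\frac12\sqrt{1+\frac1\mu}<1 .$$

Hence $1-\tau-\tau\delta>0$, and $\tau$ is accepted for large $k$. $\square$

**Theorem 1.** *Let $\omega\le\pi/2$ and let (1.6) hold. The following statements are true for every $x_0\in\mathbb R^n$.*

(1) *If $\eta<\eta_0\cos\omega$, the run terminates.*

(2) *If $\eta=0$, the run terminates or converges Q-superlinearly.*

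(3) *If $F(x)=a(x-x_*)+O(\|x-x_*\|^{1+\nu})$ for some $\nu>0$, the run terminates or satisfies*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{2/k^2}\le c .$$

*Proof.* Consider an infinite run with $\eta\le\eta_0$. By Lemma 4, $t_k=\tau$ for large $k$. Taking $z=0$ in (2.5) and using $x_k,x_{k+1}\in K$, we get

$$\|x_{k+1}\|^2\le y_k^Tx_{k+1}\le\big(\|y_k+\kappa x_k\|-\kappa\cos\omega\,\|x_k\|\big)\|x_{k+1}\| .$$

Since $x_{k+1}\neq0$, (3.2) and (2.2) yield

$$\|x_{k+1}\|\le c\,\phi(s_k)\|F_k\|-\kappa\cos\omega\,\|x_k\|+M\big(\|R(x_k)\|+\|R(w_k)\|\big). \tag{3.4}$$

Thus $r_{k+1}\le c\phi(s_k)-\kappa\cos\omega+\mathcal E$. By Lemmas 1 and 3, $s_{k+1}\le r_{k+1}+\mathcal E$. Therefore $L=\limsup s_k$ is finite, and

$$L\le c\max_{0\le s\le L}\phi(s)-\kappa\cos\omega+M\eta. \tag{3.5}$$

(1) Since $c\phi(s)\le s$, (3.5) gives $\kappa\cos\omega\le M\eta$. If $\eta_0\le\kappa/M$, this contradicts $\eta<\eta_0\cos\omega$. So no infinite run exists.

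(2) If $L>0$, then $\max_{[0,L]}\phi<L$, which contradicts (3.5) with $\eta=0$. Hence $s_k\to0$, and (3.4) gives $r_k\to0$.

(3) Here (S2) holds with $\eta=0$. By (3.4) and Lemma 3,

$$r_{k+1}\le(c+o(1))r_k+O(\|x_k\|^\nu).$$

By part (2), $\|x_k\|^\nu$ decays faster than every geometric sequence. So for each $c'>c$ we eventually have $r_{k+1}\le c'r_k+(c')^k$, and hence $r_k=O(k(c')^k)$. Multiplying these bounds gives

$$\log\|x_k\|\le\tfrac12k^2\log c'+O(k\log k).$$

Letting $c'$ decrease to $c$ completes the proof. $\square$

We now examine the borderline case of the orthant. Let $\eta\le\eta_0$, and consider an infinite run in either of two situations:

(A) $\omega\le\pi/2$, $\kappa>0$ and $c<1$;

(B) $r_k\to0$.

In (A), inequality (3.5) gives $L\le M\eta/(1-c)$. In (B), (3.1) gives $s_k\to0$. In both situations, therefore, $s_k=\mathcal E$, and $t_k=\tau$ for large $k$ by Lemma 4. It follows that $p_k=x_k+\mathcal E\|x_k\|$ and $F(w_k)=(1-\tau)x_k+\mathcal E\|x_k\|$. Consequently,

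$$\theta_k=\frac{\tau}{1-\tau}+\mathcal E,\qquad s_k=(1+\mathcal E)r_k,\qquad \|e_k\|\le\frac{1+\mathcal E}{\mu+1}\,r_k\|x_k\|. \tag{3.6}$$

**Theorem 2.** *Let $C=\mathbb R^n_+$, $x_*=0$, $\kappa>0$, $c<1$ and $\eta\le\eta_0$. Suppose that $F$ is differentiable at $0$ with Jacobian $A$, and put $B=A-(\tau/a)A^2$.*

(1) *If the off-diagonal entries of $B$ are non-negative, every run terminates or converges Q-superlinearly.*

(2) *If they are positive, every run terminates.*

*Proof.* An infinite run is in situation (A). We have $F(w_k)=Bx_k-\tau Ae_k+o(\|x_k\|)$, so

$$y_k=-N_kx_k+\gamma\theta_k\tau Ae_k+o(\|x_k\|),\qquad N_k=\gamma\theta_kB-I .$$

By (S2), $\|A-I\|\le\eta$. Together with (3.6), this gives $N_k=\kappa I+\mathcal E$. The diagonal of $N_k$ is thus eventually bounded below by a positive constant, and $N_kx_k\ge0$.

Since $x_{k+1}$ is the positive part of $y_k$, (3.6) yields $r_{k+1}\le(c+\mathcal E)r_k+o(1)$. Hence $r_k\to0$, which proves (1).

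It follows that $y_k=-N_kx_k+o(\|x_k\|)$. In case (2), all entries of $N_k$ are eventually bounded below by a positive constant. Then $y_k<0$ and $x_{k+1}=0$, a contradiction. $\square$

The Jacobians in Theorem 2(2) include a non-empty open set. Indeed, let $J$ be the matrix with all entries $1/n$, and take $A=a(I-hJ)$. Then

$$B/a=(1-\tau)I+h(2\tau-1-\tau h)J,$$

whose entries are positive for small $h>0$.

Separable equations lie on the boundary of this sign condition. For them we can find the exact rate. We use the following more general assumption, which implies (S2).

(S4) $C=\mathbb R^n_+$, $x_*=0$, and the components of $F$ have the form $g_i(x)x_i$ near $0$, where $\limsup_{x\to0}|g_i(x)/a-1|\le\eta$ for all $i$.

**Theorem 3.** *Let (S4) hold with $\eta\le\eta_0$, and let $\kappa\ne0$. If $c=1$, assume that $\eta=0$. Then an infinite run converges Q-superlinearly if and only if (1.6) holds. In that case,*

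$$\limsup_{k\to\infty}\left|\frac{r_{k+1}}{r_k}-c\right|\le M\eta .$$

*In particular, if $\eta=0$ and (1.6) holds, every infinite run satisfies $\|x_k\|^{2/k^2}\to c$.*

*Proof.* We write $x_{k,i}$ for the $i$th coordinate of $x_k$. When $t_k=\tau$, we have $w_{k,i}=(1-\tau g_i(x_k))x_{k,i}-\tau e_{k,i}$. Hence

$$x_{k+1,i}=\max\{0,\,-\kappa_{k,i}x_{k,i}+\lambda_{k,i}e_{k,i}\}, \tag{3.7}$$

where

$$\kappa_{k,i}=\gamma\theta_kg_i(w_k)\big(1-\tau g_i(x_k)\big)-1,\qquad \lambda_{k,i}=\gamma\theta_k\tau g_i(w_k).$$

In situations (A) and (B), (3.6) gives $\kappa_{k,i}=\kappa+\mathcal E$ and $\lambda_{k,i}=\lambda+\mathcal E$, uniformly in $i$.

*Sufficiency.* Let (1.6) hold. If $c=1$, Theorem 1(2) applies. If $c<1$, we are in situation (A), and (3.7) gives $\|x_{k+1}\|\le(\lambda+\mathcal E)\|e_k\|$. Thus $r_{k+1}\le(c+\mathcal E)r_k$, and $r_k\to0$.

*Necessity and rate.* Suppose that $r_k\to0$. Then we are in situation (B), and $\|e_k\|=o(\|x_k\|)$. If $\kappa<0$, (3.7) gives $r_{k+1}=|\kappa|+\mathcal E$, a contradiction. Hence $\kappa>0$.

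Let $S_k=\{i:x_{k,i}>0\}$. For large $k$, (3.7) shows that

$$0\le x_{k,i}\le Me_{k,i},\qquad 0<x_{k+1,i}\le Me_{k,i}\qquad\text{for } i\in S_{k+1}. \tag{3.8}$$

Thus $|p_{k,i}|\le M|e_{k,i}|$ on $S_{k+1}$, so the restriction of $p_k$ to $S_{k+1}$ has norm $o(\|p_k\|)$. Since $F_k\ge0$, the negative part of $p_k=F_k+e_k$ also has norm $o(\|p_k\|)$. Multiplying by $\beta_{k+1}\ge0$ and shifting the index, we obtain

$$\big\|e_k|_{S_k}\big\|+\|\min\{e_k,0\}\|\le o(1)\|e_k\|. \tag{3.9}$$

Outside $S_k$, (3.7) reads $x_{k+1,i}=\lambda_{k,i}\max\{e_{k,i},0\}$. Together with (3.8) and (3.9), this gives

$$\|x_{k+1}\|=(\lambda+\mathcal E)\|e_k\|. \tag{3.10}$$

Only indices in $S_k\cap S_{k+1}$ contribute to $F_{k+1}^TF_k$. By (3.8)–(3.10),

$$0\le F_{k+1}^TF_k\le M\big\|e_k|_{S_k}\big\|^2=o(\|F_{k+1}\|^2). \tag{3.11}$$

The numerator of (1.4) is therefore $(1+o(1))\|F_k\|^2$. Since $s_k\to0$, we get

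$$\beta_k=(1+o(1))\frac{s_k^2}{\mu+1},\qquad \|e_k\|=\frac{1+\mathcal E}{\mu+1}\,r_k\|x_k\| .$$

Substituting into (3.10) gives $r_{k+1}=(c+\mathcal E)r_k$, which is the asserted estimate. If $c>1$, this contradicts $r_k\to0$. Hence (1.6) holds.

Finally, if $\eta=0$, then $\log r_k=k\log c+o(k)$. Summation gives $\log\|x_k\|=\frac12k^2\log c+o(k^2)$. $\square$

**Corollary 1.** *Let $F$ be separable and satisfy (S4) with $\eta=0$. Let $\kappa\ne0$ and $x_0\in C$. If Algorithm 1 uses the parameter (1.3) in place of (1.4), then no infinite run converges Q-superlinearly to $x_*$.*

*Proof.* Since $F\ge0$ on $C$ and $\beta_k\ge0$, induction gives $p_k\ge F_k\ge0$. If $r_k\to0$, it follows that $s_k\le\|F_k\|/\|F_{k-1}\|\to0$.

The parameter (1.3) satisfies $0\le\beta_k\le s_k^2$. Under (3.11), it also satisfies $\beta_k=(1+o(1))s_k^2$. Lemma 4(2) and the necessity part of Theorem 3 therefore apply with $\mu+1$ replaced by $1$. They give $\kappa>0$ and $\lambda\le1$. But $\kappa>0$ implies $\tau>1/2$, so $\lambda=\gamma\tau\cdot\tau/(1-\tau)>1$, a contradiction. $\square$

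## 4. Examples

This section shows that the infinite runs described above occur, and that the bound $\omega\le\pi/2$ in Theorem 1 cannot be relaxed. All examples are verified analytically.

### 4.1. Infinite runs on the orthant

If $e_k=0$ and $x_k\in C$, formula (3.7) gives $x_{k+1}=0$ whenever all $\kappa_{k,i}$ are positive. The obstruction to termination is the conjugate term, which revives coordinates that the projection has just set to zero.

**Lemma 5.** *Let Assumption S and (S4) hold with $\eta=0$, $\kappa>0$ and $c<1$. There is $\varepsilon>0$ such that a run is infinite whenever, for some $k\ge1$:*

(i) *$0<\|x_k\|\le\varepsilon$, $s_k\le\varepsilon$, and $S_k\ne\{1,\dots,n\}$;*

(ii) *$e_{k,i}>0$ for $i\notin S_k$, and $|e_{k,i}|\le\varepsilon x_{k,i}$ for $i\in S_k$.*

*Proof.* We show that (i) and (ii) pass from $k$ to $k+1$. In this proof, $o(1)$ denotes a quantity that tends to zero uniformly as $\varepsilon\to0$.

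By (i) and (2.2), $p_k=x_k+o(1)\|x_k\|$. As in Lemma 4(2), it follows that $t_k=\tau$ and $w_k\ne0$. Moreover, (3.7) holds with $\kappa_{k,i}=\kappa+o(1)$ and $\lambda_{k,i}=\lambda+o(1)$.

By (ii), $x_{k+1,i}=0$ on $S_k$, and $x_{k+1,i}=\lambda_{k,i}e_{k,i}>0$ outside $S_k$. Thus $S_{k+1}$ is the complement of $S_k$. Also $\|x_{k+1}\|\le\|x_k\|$ and $s_{k+1}\le(c+o(1))s_k\le\varepsilon$. This proves (i) at $k+1$.

Since $F_{k+1}^TF_k=0$, we have $0<\beta_{k+1}\le\varepsilon^2$. For $i\in S_k$, we have $p_{k,i}>0$, so $e_{k+1,i}>0$. For $i\notin S_k$,

$$0<e_{k+1,i}=\beta_{k+1}e_{k,i}\le\varepsilon^2x_{k+1,i}/\lambda_{k,i}\le\varepsilon x_{k+1,i}.$$

This proves (ii) at $k+1$. $\square$

**Proposition 1.** *Under the assumptions of Lemma 5, every run starting in $C$ sufficiently near $0$ terminates within one iteration. If $n\ge2$, there is also a non-empty open set of starting points in $\mathbb R^n\setminus C$ whose runs are infinite.*

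*Proof.* For small $x_0\ne0$, we have $e_0=0$ and $t_0=\tau$. Formula (3.7) does not require $x_0\in C$, and it gives $x_{1,i}=\max\{0,-\kappa_{0,i}x_{0,i}\}$ with $\kappa_{0,i}$ close to $\kappa$. This proves the first statement.

Now let $x_0=(h,-v_2,\dots,-v_n)^T$ with $0<h<h_0$ and $0<v_i<h_0h$. Then $x_{1,1}=0$, $x_{1,i}=\kappa_{0,i}v_i$ for $i\ge2$, and $s_1=O(h_0)$. Since $F_1^TF_0<0$, we have $\beta_1>0$. From $e_1=\beta_1F_0$ and $\beta_1\le s_1^2$, we get $e_{1,1}>0$ and $|e_{1,i}|=O(h_0^2)x_{1,i}$ for $i\ge2$. Lemma 5 applies when $h_0$ is small. $\square$

### 4.2. A benchmark problem

Infinite runs also occur from feasible starting points on Problem 2 of [1], with the parameters reported there and a suitable $\gamma$.

**Proposition 2.** *Let $n\ge2$, $C=\mathbb R^n_+$ and $F(x)=(e^{x_i}-1)_{i=1}^n$. Take $\mu=2$, $\sigma=10^{-4}$, $\rho=0.74$, $\xi=1$ and $1.352\le\gamma\le1.424$. Every run starting in $C$ either terminates or satisfies*

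$$\lim_{k\to\infty}\|x_k\|^{2/k^2}=\frac{0.5476}{0.78}\,\gamma<1 .$$

*Each alternative occurs on a non-empty open subset of $C$.*

*Proof.* Assumptions (S1) and (S4) hold with $a=1$ and $\eta=0$. We have $\tau=0.74$, $\kappa>0$ and $c=0.5476\gamma/0.78<1$.

Assumption (S3) fails, but it was used only to reject trial steps above $\tau$. The only such step is $t=1$, and we check it directly. For a feasible start, induction gives $p_k\ge F_k\ge x_k\ge0$. Moreover, $F_k\ne x_k$ when $x_k\ne0$. Thus $F(x_k-p_k)$ is non-positive and non-zero, and (2.3) fails at $t=1$.

Theorem 3, Lemma 5 and the first statement of Proposition 1 therefore apply to feasible starts. It remains to construct infinite runs.

The continuous function $(e^X-1)/X$ grows by a factor greater than $1/\rho$ on $[12,13]$. Hence there are $X\in[12,13]$ and an integer $m\geq1$ such that $\rho^m(e^X-1)=3X/4$.

Consider the first iteration from $\bar x=(X,0,\dots,0)^T$. Since $\rho<3/4$, all trial steps above $\rho^m$ make the left side of (2.3) negative. The step $\rho^m$ gives $w_0=\bar x/4$, and it passes (2.3) strictly because $3\sigma X/4<1$. Furthermore,

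$$\theta_0=\frac{3X/4}{e^{X/4}-1}\le\frac{9}{e^3-1}<\frac12,\qquad y_{0,1}=X\Big(1-\frac{3\gamma}4\Big)<0 .$$

Now let $x_0\to\bar x$ with all coordinates positive. The strict inequalities persist, so $t_0=\rho^m$ and $x_{1,1}=0$. For $i\ge2$,

$$\frac{x_{1,i}}{x_{0,i}}\to1-\gamma\theta_0(1-\rho^m)\in(0,1),$$

where $\theta_0$ is its value at $\bar x$. Hence $F_1^T(F_1-F_0)<0$, and so $\beta_1>0$.

Also $x_1\to0$, $s_1\to0$, $e_{1,1}>0$, and $e_{1,i}=O(s_1^2)x_{1,i}$ for $i\ge2$. Lemma 5 therefore applies to every positive $x_0$ sufficiently near $\bar x$. $\square$

### 4.3. Obtuse corners

**Proposition 3.** *Let $C$ be a closed convex cone with $\omega>\pi/2$, and let $F(x)=ax$. Suppose that (S3) holds and $\kappa>0$. For every $\varepsilon>0$ and all sufficiently large $\mu$, some run starting in $C$ is infinite and satisfies*

$$\big|\,r_k-\kappa|\cos\omega|\,\big|\le\varepsilon\qquad\text{for all }k\ge1 .$$

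*Proof.* Put $b=|\cos\omega|$, and choose unit vectors $u,v\in C$ with $u^Tv=-b$. For $z\in C$, the function $h\mapsto u^T(v+hz)+b\|v+hz\|$ is non-negative for $h\ge0$ and vanishes at $0$. Differentiating gives $(u+bv)^Tz\ge0$, which is the critical pair condition of [12]. Since $(u+bv)^Tv=0$, we obtain

$$P_C[\alpha v-\alpha'(u+bv)]=\alpha v\qquad\text{for all }\alpha,\alpha'\ge0 .$$

The vectors in brackets cover a neighborhood of $-\kappa u=\kappa bv-\kappa(u+bv)$ in $V=\operatorname{span}\{u,v\}$. This also holds when $b=1$ and $V$ is a line.

Start from a small positive multiple of $u$. Suppose that $x_k$ is a positive multiple of $u$ and that $e_k\in V$. We have $\|x_k\|\le\|x_0\|$ and $\|e_k\|\le\delta\|x_k\|$, where $\delta\to0$ as $\mu\to\infty$. For large $\mu$, (3.3) with $R=0$ gives $t_k=\tau$, and $w_k\ne0$.

Then $y_k\in V$, and (3.2) gives $\|y_k+\kappa x_k\|\le\lambda\delta\|x_k\|$. Hence $x_{k+1}$ is a positive multiple of $v$, $e_{k+1}\in V$, and $|r_{k+1}-\kappa b|\le\lambda\delta$. Exchanging $u$ and $v$ continues the induction. $\square$

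## 5. Conclusions

At a solution with scalar Jacobian, under (S3) and (1.6), the guarantees for the MRMIL algorithm depend on the maximal angle of the tangent cone. An acute corner forces finite termination, and a right-angled corner forces termination or superlinear convergence. An obtuse corner admits linear convergence when $\mu$ is large.

The orthant used in common benchmarks is the borderline case. For separable equations there, over-relaxation removes the positive coordinates, while the non-negative conjugate parameter can revive the zero ones. The resulting rate is $\|x_k\|^{2/k^2}\to c$. Very small iteration counts on such problems can thus come from the corner geometry, and need not reflect the quality of the conjugate direction.

Our results do not cover Jacobians far from scalar. They also do not determine which runs terminate when $c>1$.
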